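# Minimum-Fuel Trajectories Need Not Converge as the Thrust Bound Tends to Infinity

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** A rocket in a gravitational field is to be carried from one position and velocity to another, in a given time, with the least fuel. An actual engine limits the thrust to some value $\mu$, and the problem in which impulses are permitted is meant to describe what happens when $\mu$ is large. Neustadt [1, section 9] justified this idealization. He proved that every sequence of bounds $\mu\to\infty$ has a subsequence along which optimal trajectories converge to an impulsive optimum, and that no subsequence is needed when the impulsive optimum is unique.

When there are several impulsive optima, one might expect the finite engine to select among them, at least in an analytic field. We shall show that it need not. We construct a time-independent potential, polynomial in the region of flight, for which the impulsive optima form a disc. As $\mu\to\infty$, the bounded-thrust optima approach a circle in this disc and travel around it indefinitely, through an angle proportional to $\ln\mu$. Thus no choice of them converges, and the subsequence in Neustadt's theorem cannot be dispensed with even for polynomial potentials.

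The field is the attraction of a fixed cloud of matter of smooth nonnegative density, through which the vehicle moves without drag. It is specially constructed, and we make no assertion about vacuum fields or generic fields.

The result is stated in section 2. Its mechanism is as follows. Every impulsive optimum begins with the same impulse and then follows a certain surface. A finite engine falls behind by a distance of order $\mu^{-1}$ and recovers in a time of order $\mu^{-1/2}$. Near $t=0$ the motions on the surface oscillate in $\ln t$, so the motion that is cheapest to join depends periodically on $\ln\mu$.

The recovery is described by an auxiliary problem, studied in section 3. The field is constructed in section 4, and the result is proved in sections 5–7. In section 8 we show that in an analytic field a convergent choice does exist if the length of every adjoint function has only nondegenerate maxima.

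Expansions of finite burns about a given impulsive solution were developed by Robbins [2], Andrus [3], and Pines [4]. Taheri and Junkins [5] compute impulsive solutions by continuation in $\mu$, and report that several of equal cost frequently occur. Intermediate-thrust arcs, on which our example rests, are analyzed in [6] and [7]. To our knowledge, convergence of the whole family without uniqueness has not previously been decided.

Failures of convergence are known for other limits, including central paths with smooth data [8], Gibbs states [9], and discounted Hamilton–Jacobi equations [10]. For central paths, analyticity restores convergence [11], and section 8 uses the same idea from subanalytic geometry. That complex exponents at a singular point can make a family of solutions oscillate is familiar from Joseph and Lundgren [12]. The matching bounds of section 7 follow the usual pattern of $\Gamma$-convergence.

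**2. Problem formulation:** We use the fixed terminal time, fixed endpoint problem of [1]. The field $G$ is bounded and has bounded continuous first derivatives. A *program* is a function $u:[0,t_1]\to\mathbb R^3$ of finite total variation $\operatorname{STV}u$, continuous from the right in $(0,t_1)$, with $u(0)=0$. The atoms of the measure $du$ on $[0,t_1]$ are the impulses. The trajectory is determined by

$$r(0)=r_I,\qquad r'(t)=v_I+\int_0^tG(r(s),s)\,ds+u(t).\tag{2.1}$$

The program is *admissible* if $r(t_1)=r_F$ and the velocity given by (2.1) at $t_1$ is $v_F$. The mass is $M(t)=M_0\exp(-\operatorname{STV}_{[0,t]}u/A)$, where $M_0>0$ is the initial mass and $A>0$ is the exhaust speed.

The *extended problem* is to minimize $\operatorname{STV}u$ over all admissible programs. The *$\mu$-bounded problem* is to minimize it over those that are absolutely continuous and satisfy $M|u'|\le\mu$ almost everywhere. The latter has a solution for every sufficiently large $\mu$ [1, theorem 5]. We denote the two minimum values by $J_\infty$ and $J_\mu$.

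**Theorem 1.** *For every sufficiently small $q>0$ there are a time-independent field $G=\nabla U$ and boundary data, with $t_1=\pi$, having the following properties.*

1. *$U$ is the Newtonian potential of a nonnegative $C^\infty$ density of compact support. It coincides with a polynomial in the ball $|r|\le5$, which contains the optimal trajectories of the extended problem and, for large $\mu$, those of the $\mu$-bounded problem.*

2. *The optimal trajectories of the extended problem form a family $\hat r_c$, $c\in\mathbb C$, $|c|\le1$. The map $c\mapsto\hat r_c$ is one-to-one and continuous in the uniform norm. Each of the corresponding programs consists of one impulse at $t=0$ followed by bounded thrust.*

3. *For every $M_0$ and $A$ there is a complex number $c_0$, $0<|c_0|\le1$, such that, however optimal trajectories $r_\mu$ of the $\mu$-bounded problems are chosen,*
$$\lim_{\mu\to\infty}\ \max_{0\le t\le\pi}|r_\mu(t)-\hat r_{c(\mu)}(t)|=0,\qquad c(\mu)=c_0\,e^{i(q/2)\ln\mu}.\tag{2.2}$$
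*Moreover, $\mu^{11/2}(J_\mu-J_\infty)$ tends to a finite positive limit.*

*In particular, for every such choice, $r_\mu$ has no limit, and its limit points are exactly the $\hat r_c$ with $|c|=|c_0|$.*

**3. An auxiliary problem:** Let $0<q\le1$, $\lambda=4+iq$, and $\Pi=\lambda(\lambda-1)(\lambda-2)(\lambda-3)$. For real functions $X$ of $t>0$, set

$$\mathcal LX=t^2X''-7tX'+(16+q^2)X.$$

The solutions of $\mathcal LX=0$ are the functions $H_c=\operatorname{Re}(ct^\lambda/\Pi)$, $c\in\mathbb C$, and $H_c''''=\operatorname{Re}(ct^{iq})$. The function $Z=tX'-\bar\lambda X$ satisfies $tZ'-\lambda Z=\mathcal LX$. We define the *amplitude* $\gamma$ of $X$ by the first of the following equations, which implies the second:

$$\gamma(t;X)=\frac{\Pi}{iq}\,t^{-\lambda}Z(t),\qquad \gamma'=\frac{\Pi}{iq}\,t^{-\lambda-1}\mathcal LX.\tag{3.1}$$

Then $\gamma(t;H_c)\equiv c$, and $(t^{-4}X,t^{-3}X')$ is a fixed invertible real-linear function of $t^{iq}\gamma$.

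A *profile* is a function $X\in C^2[0,\infty)$ such that

$$X(0)=X'(0)=0,\qquad X''(0)\le-1,\qquad X''+t^2/2\ \text{ is convex}.$$

The last condition says that $X''''\ge-1$ on $(0,\infty)$ in the sense of measures. Write $\|f\|^2=\int_0^\infty t^2|f|^2dt$. The auxiliary problem is to minimize $I(X)=\|\mathcal LX\|^2$ over all profiles. Let $P$ be the infimum.

Let $\mathcal V$ be the space of $V\in C^2(0,\infty)$ for which $\|V\|_{\mathcal V}=\|V\|+\|tV'\|+\|t^2V''\|$ is finite.

**Lemma 1.** *A profile with $I(X)<\infty$ has a unique representation $X=H_c+V$ with $V\in\mathcal V$. Here $c=\lim_{t\to\infty}\gamma(t;X)$, $\|V\|\le\|\mathcal LX\|$, and $\|V\|_{\mathcal V}\le C\|\mathcal LX\|$ with $C$ independent of $q$.*

Proof. Put $f=\mathcal LX$. The limit $c$ exists by (3.1) and the Schwarz inequality. Let $V=X-H_c$ and $Z=tV'-\bar\lambda V$. Both are $o(t^4)$ at infinity, so that

$$Z(t)=-\int_1^\infty s^{-\lambda-1}f(ts)\,ds,\qquad V(t)=-\int_1^\infty s^{-\bar\lambda-1}Z(ts)\,ds.$$

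Since $\|f(s\,\cdot)\|=s^{-3/2}\|f\|$, Minkowski's inequality gives $\|Z\|\le\frac2{11}\|f\|$ and $\|V\|\le\frac2{11}\|Z\|$. The remaining bounds follow from $tV'=Z+\bar\lambda V$ and $\mathcal LV=f$. The representation is unique because $H_c\notin\mathcal V$ when $c\neq0$. Q.E.D.

Call a profile *regular* if $X'''$ is Lipschitz continuous, $X''''=0$ near $0$, $X''(0)<-1$, $\operatorname{ess\,inf}X''''>-1$, and $X=H_c$ for large $t$. In this case $|c|<1$.

We shall twice use the fact that a convex function $W$ with finite $W(0+)$ satisfies $tW'(t)\to0$ as $t\to0$. Indeed, $W(t)-W(0+)\le tW'(t)\le W(2t)-W(t)$.

**Lemma 2.** *If $H_c+V$ is a profile and $V\in\mathcal V$, there are regular profiles $H_{c_n}+V_n$ with $c_n\to c$ and $V_n\to V$ in $\mathcal V$. If $c=0$, we may take $c_n=0$. In every case $|c|\le1$.*

Proof. Let $\varphi$ be a smooth probability density supported in $(1-2\eta,1-\eta)$, and replace $X=H_c+V$ by

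$$(1+\eta)\int l^{-2}X(lt)\varphi(l)\,dl.$$

For small $\eta$, this changes $V$ little in $\mathcal V$ and multiplies $c$ by a number near $1$. The new function is smooth for $t>0$, with $X''(0)<-1$ and $X''''\ge-(1+\eta)(1-\eta)^2>-1$. Placing derivatives on $\varphi$ and using the Schwarz inequality, we find that the new $V$ satisfies $|V^{(k)}|\le C_kt^{-k-3/2}$. We may therefore cut $V$ off on $[R,2R]$. For large $R$, this changes $X''''$ uniformly little and $V$ little in $\mathcal V$.

Finally, replace $X''$ on $[0,b]$ by its tangent line at $b$, keeping $X(0)=X'(0)=0$. The resulting change $D$ in $X$ is affine for $t\ge b$, and $\sup|D''|\to0$ as $b\to0$ by the preceding remark. Cut $D$ off on $[1,2]$. For small $b$, the strict inequalities persist and the profile is regular. Q.E.D.

**Lemma 3.** *If $q$ is sufficiently small, then $P<\infty$ and at most one profile has $I(X)=P$. Such a profile has $c\ne0$ in lemma 1.*

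Proof. Let $\mathcal L_0=\mathcal L-q^2$, and let $P_0$ be the infimum of $\|\mathcal L_0X\|^2$ over profiles in $\mathcal V$. This number does not depend on $q$. It is finite, since $l^{-2}X(lt)$ is a profile for small $l$ whenever $X$ is smooth, has compact support, and has the required values at $0$.

We claim that $P_0>0$. Letting $q\to0$ in lemma 1 gives $\|X\|_{\mathcal V}\le C\|\mathcal L_0X\|$ for profiles in $\mathcal V$. If $P_0=0$, some sequence of profiles therefore has $X''\to0$ almost everywhere. For $W=X''+t^2/2$ and $t<s$, convexity gives

$$W(t)\le-(1-t/s)+(t/s)W(s).$$

In the limit this reads $t^2/2\le-1+t/s+ts/2$, which is false for small $t$. This proves the claim.

By lemma 2, there is a regular profile $X_0$ of compact support, independent of $q$, with $\|\mathcal L_0X_0\|^2<2P_0$. Let $l^2=3/2$, and consider $X=H_1+l^{-2}X_0(lt)$. Then

$$X''''=\cos(q\ln t)+\tfrac32X_0''''(lt).$$

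The second term has compact support in $(0,\infty)$, and on this support the first is at least $1/2$ when $q$ is small. Thus $X$ is a profile. Since $l^7>4$, we obtain $P\le l^{-7}I(X_0)<P_0/2$ for small $q$. A profile with $c=0$, on the other hand, satisfies $P_0^{1/2}\le(1+q^2)\|\mathcal LX\|$ by lemma 1. For small $q$ it cannot be a minimizer.

Suppose there are two minimizers. The set of profiles is convex, so they have the same image under $\mathcal L$ and differ by $2H_h$ for some $h\ne0$. Their mean $X$ is a minimizer, and $X''''+1\ge|\operatorname{Re}(ht^{iq})|$. Let $\varphi\in C_c^\infty(0,\infty)$ be such that $\varphi''''$ vanishes near the zeros of $\operatorname{Re}(ht^{iq})$. Then $X+\epsilon\varphi$ is a profile for small $|\epsilon|$, whence

$$\int_0^\infty t^2\,\mathcal LX\,\mathcal L\varphi\,dt=0.\tag{3.2}$$

Every test function is a $C^2$ limit of such functions, with supports in a fixed compact set. To see this, cut its fourth derivative off near the finitely many zeros concerned, and restore the moments of orders $0,\dots,3$ by a small change elsewhere. Hence (3.2) holds for all test functions, and solving the adjoint equation gives $\mathcal LX=\operatorname{Re}(kt^{-7+iq})$ for some $k$. But $\mathcal LX$ is bounded near $0$, so $k=0$. Then $X$ is one of the $H_c$, which contradicts $X''(0)\le-1$. Q.E.D.

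We now fix $q$ as in lemma 3. The existence of the minimizer will be obtained in section 7.

**4. Construction of the field:** The construction depends on a parameter $\sigma>0$, which will be taken sufficiently small. In sections 4–6, the constants $K$ and those implied by $O$ depend only on $q$. Constants denoted by $C$ may depend on the other data as well.

Let $p(t)=(\cos t,\sin t,1)$, $e=(0,0,1)$, and $\Lambda=\operatorname{diag}(-1,-1,0)$. The vectors $p,p',e$ form a basis, $|p|=\sqrt2$, and $p''=\Lambda p=e-p$. For a scalar function $X$, set

$$\xi[X]=X''p-2X'p'+4Xe.$$

Differentiation gives

$$\xi'=(X'''+2X')p-X''p'+2X'e,\qquad \xi''-\Lambda\xi=(X''''+4X'')p.\tag{4.1}$$

Let $a_*(t)=\sigma^2+\sigma(t+\sin2t)$. Then

$$a_*\ge\sigma^2+\sigma t/3\ \text{ on }[0,\pi],\qquad\int_0^\pi a_*\sin2t\,dt=0.\tag{4.2}$$

Let $X_*$ solve $X''''+4X''=a_*$ with $(X,X',X'',X''')(0)=(0,0,-1,0)$. Since

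$$X_*''=-\cos2t+\tfrac12\int_0^t\sin2(t-s)\,a_*(s)\,ds,$$

we have $X_*''(\pi)=-1$. Define

$$g=\frac{2X_*'(\pi)}\pi=O(\sigma),\qquad\rho=\frac{|\lambda|^2(2+g)}{14}-1,\qquad r_*=\rho(p-e)+\xi[X_*]-\frac{gt^2}2e.$$

By (4.1),

$$r_*''=\Lambda r_*-ge+a_*p,\qquad r_*'=w_1p+w_2p'+w_3e,\tag{4.3}$$

where $w_1=X_*'''+2X_*'$, $w_2=\rho-X_*''$, and $w_3=2X_*'-gt$. At either endpoint $t_e\in\{0,\pi\}$,

$$w_3=0,\qquad w_3'/w_2=-14/|\lambda|^2.\tag{4.4}$$

When $\sigma=0$, we have $9/7<\rho\le10/7$ and $w_2>2/7$, and $r_*$ is the half ellipse $((\rho-1)\cos t,(\rho+1)\sin t,-1)$. For small $\sigma$, the map $(t,s,n)\mapsto r_*(t)+sp(t)+ne$ therefore furnishes analytic coordinates on a fixed compact tube $\Omega\subset\{|r|<5\}$ about this curve. Define $S_0$ by

$$S_0(r_*(t)+sp(t)+ne)=s\sin^2t+|\lambda|^2n/4.$$

Its derivatives of each order are bounded on $\Omega$, uniformly in $\sigma$.

Along $r_*$ we have $S_0=0$, $p\cdot\nabla S_0=\sin^2t$, $e\cdot\nabla S_0=|\lambda|^2/4$, and $r_*'\cdot\nabla S_0=0$. Hence, by (4.4),

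$$p'\cdot\nabla S_0=-\frac{w_1\sin^2t+|\lambda|^2w_3/4}{w_2}=\tfrac72(t-t_e)+O((t-t_e)^2).$$

On the line $r_*(t_e)+sp(t_e)$, differentiation in $s$ and in $t$ shows that $\nabla S_0$ is orthogonal to $p(t_e)$ and $p'(t_e)$, while $e\cdot\nabla S_0=|\lambda|^2/4$. Thus $\nabla S_0$ is constant on this line, and $D^2S_0(r_*(t_e))p(t_e)=0$.

Choose a polynomial $S$ such that $S-S_0$ has $C^8(\Omega)$ norm at most $\sigma^2$ and vanishes, with its derivatives through order four, at $r_*(0)$ and $r_*(\pi)$. This is possible by Weierstrass approximation followed by Hermite interpolation. With $d(t)=\min(t,\pi-t)$, we then have, at $r_*(t)$,

$$\begin{gathered}S=O(\sigma^2d^5),\qquad p\cdot\nabla S=\sin^2t+O(\sigma^2d^4),\qquad D^2S\,p=O(d),\\ p'\cdot\nabla S=\tfrac72(t-t_e)+O((t-t_e)^2),\qquad4e\cdot\nabla S=|\lambda|^2+O(d).\end{gathered}\tag{4.5}$$

Writing $r=(x,y,z)$, let

$$U_0=-\tfrac12(x^2+y^2)-gz-\tfrac13\delta S^3,$$

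where $\delta\in(0,1]$ is so small that $\nabla^2U_0<0$ for $|r|\le7$. Let $\chi$ be a smooth cutoff equal to $1$ for $|r|\le6$ and to $0$ for $|r|\ge7$. Let $U_1$ be the potential of a smooth nonnegative radial density that is supported in $5\le|r|\le8$ and is sufficiently large on $6\le|r|\le7$.

Then $U=\chi U_0+U_1$ vanishes at infinity, and $-\nabla^2U/4\pi$ is nonnegative and has compact support. Hence $U$ is the Newtonian potential of this density. Since $U_1$ is constant for $|r|\le5$, $U$ is a polynomial there, and

$$G(r)=\Lambda r-ge-\delta S^2\nabla S.\tag{4.6}$$

The boundary data are

$$r_I=r_*(0),\qquad v_I=r_*'(0)-\sigma p(0),\qquad r_F=r_*(\pi),\qquad v_F=r_*'(\pi).$$

**5. A fuel identity and two estimates:** Set $J_*=\sqrt2\,(\sigma+\int_0^\pi a_*dt)$, so that $J_*<9\sigma$ for small $\sigma$. Write

$$N(t)=|X|+t|X'|+t^2|X''|.$$

Given a nonnegative measure $\alpha$ on $[0,\pi]$ of mass at most $9\sigma$, consider the solution of

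$$X''''+4X''=\alpha-a_*,\qquad(X,X',X'',X''')(0)=(0,0,0,-\sigma),\tag{5.1}$$

the initial values being taken before any atom at $0$. Variation of parameters gives a constant $K_0$ such that

$$|X'''|\le K_0\sigma,\qquad N(t)\le K_0\sigma t^3.\tag{5.2}$$

When $\alpha=|du|/\sqrt2$, we say that $X$ is *associated* with $u$.

**Lemma 4.** *Let $u$ be admissible with $\operatorname{STV}u\le9\sigma$, let $r=r_*+\Delta$ be its trajectory, and let $X$ be associated with it. Then $r$ remains in $\Omega$, $|\Delta|\le K\sigma d$, and*

$$p\cdot\nabla S(r)=\sin^2t+O(d|\Delta|+\sigma^2d^4)\ge\tfrac12\sin^2t.\tag{5.3}$$

*The excess $\mathcal E(u)=\sqrt2(\operatorname{STV}u-J_*)$ is the sum of two nonnegative terms:*

$$\mathcal E(u)=\int(\sqrt2\,|du|-p\cdot du)+\delta\int_0^\pi S(r)^2\,p\cdot\nabla S(r)\,dt.\tag{5.4}$$

*Finally,*

$$|\Delta(t)-\xi[X](t)|\le Kt\Big(\mathcal E(u)^{1/2}+\int_0^\pi S(r)^2dt\Big).\tag{5.5}$$

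Proof. As long as $r\in\Omega$, (4.3) and (4.6) give

$$\Delta''=\Lambda\Delta-\delta S^2\nabla S+du-a_*p,\qquad\Delta(0)=0,\quad\Delta'(0)=-\sigma p(0).\tag{5.6}$$

Here $|S^2\nabla S|\le K(|\Delta|+\sigma^2)$. Gronwall's inequality yields $|\Delta|+|\Delta'|\le K\sigma$, so $r$ cannot leave $\Omega$. Since $\Delta$ vanishes at both endpoints, $|\Delta|\le K\sigma d$. Taylor's formula and (4.5) now give (5.3).

Multiply (5.6) by $p$ and integrate, using $p''=\Lambda p$ and the boundary conditions. The result is

$$2\sigma=\int p\cdot du-2\int a_*dt-\delta\int S^2\,p\cdot\nabla S\,dt,$$

which is (5.4).

Write $du=\sqrt2\,\omega\alpha$ with $|\omega|=1$. Then $|\sqrt2\,\omega-p|^2\alpha=2(\sqrt2|du|-p\cdot du)$, so that $\int|du-p\alpha|\le K\mathcal E^{1/2}$ by the Schwarz inequality. By (4.1), the function $\zeta=\Delta-\xi[X]$ has zero initial data and satisfies $\zeta''-\Lambda\zeta=du-p\alpha-\delta S^2\nabla S$. Variation of parameters gives (5.5). Q.E.D.

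**Lemma 5.** *If $0<t\le\pi/2$ and $N(t)\le K_0\sigma t^3$, then*

$$|S(r_*+\xi[X])-\mathcal LX|\le K(\sigma^2t^5+tN+N^2/t^3).\tag{5.7}$$

*The same holds at the other endpoint, with $\pi-t$ as the independent variable.*

Proof. Expand $S$ about $r_*(t)$ and use (4.5). The constant term is $O(\sigma^2t^5)$, and the linear term is $\mathcal LX+O(tN)$. Since $|\xi|\le KN/t^2$ and $D^2S\,p=O(t)$, the quadratic term is

$$O(t|X''||\xi|+X'^2+X^2)=O(N^2/t^3).$$

The remainder is $O(N^3/t^6)=O(N^2/t^3)$. At the other endpoint, both $X'$ and $t-t_e$ change sign, and the computation is unchanged. Q.E.D.

**Lemma 6.** *There is a number $\bar t\in(0,1]$ with the following property. Let $X$ be of class $C^2$ on $[\tau,\bar t]$, where $\tau>0$, and let $N\le K_0\sigma t^3$ there. Put $f=S(r_*+\xi[X])$, and suppose that $\int_\tau^{\bar t}|f|t^{-5}dt\le B$. Then, on $[\tau,\bar t]$,*

$$N\le C(t^4+|f|),\qquad|\gamma'(t;X)|\le C(1+|f|t^{-5}),\tag{5.8}$$

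*where $C$ depends on $B$ but not on $\tau$ or $X$.*

Proof. We have $N\le K(t^4|\gamma|+|\mathcal LX|)$. If $\bar t$ and $\sigma$ are small, the terms containing $N$ in (5.7) can be absorbed on the left. This gives

$$N\le K(t^4|\gamma|+|f|+t^5).\tag{5.9}$$

Inserting (5.9) in (5.7) and using (3.1), we obtain

$$|\gamma'|\le K_1\big(1+|f|t^{-5}+|\gamma|+|\gamma|N/t^4\big),\tag{5.10}$$

where $K_1$ depends only on $q$.

Take $K_0K_1\sigma\le1/4$. The last term of (5.10) then contributes at most $|\gamma|/(4t)$, and Gronwall's inequality, applied backward from $\bar t$, yields $|\gamma|\le Ct^{-1/4}$. Next, $t|\gamma|\le KN/t^3\le K$, so (5.9) and (5.10) imply

$$|\gamma'|\le K(1+|f|t^{-5}+|\gamma|^2).$$

The integral of the right side is now bounded independently of $\tau$. Hence $|\gamma|\le C$, and (5.8) follows. Q.E.D.

**6. The solutions of the extended problem:** The identity (5.4) suggests that optimal trajectories lie on the surface $S=0$ and have thrust along $p$. We now find all such trajectories.

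**Lemma 7.** *For $|c|\le1$ there is a function $\hat X_c$, smooth in $(0,\pi)$ and depending continuously on $c$ in $C^2[0,\pi]$, such that $S(r_*+\xi[\hat X_c])\equiv0$ and, for $0\le k\le4$,*

$$\begin{aligned}|\hat X_c^{(k)}-\sigma^2H_c^{(k)}|&\le K\sigma^2t^{5-k}&&(0<t\le\pi/2),\\|\hat X_c^{(k)}|&\le K\sigma^2(\pi-t)^{4-k}&&(\pi/2\le t<\pi).\end{aligned}\tag{6.1}$$

*Conversely, suppose that $X\in C^2[0,\pi]$ satisfies*

$$N\le K_0\sigma t^3,\qquad X''''+4X''+a_*\ge0\ \text{ in }(0,\pi),\qquad S(r_*+\xi[X])\equiv0.\tag{6.2}$$

*Then $X=\hat X_c$, where $|c|\le1$ and $\sigma^2c=\gamma(0+;X)$.*

Proof. Put $Y=(Y_0,Y_1,Y_2)=(t^{-4}X,t^{-3}X',t^{-2}X'')$. By lemma 5 and Taylor's formula in $t$,

$$t^{-4}S(r_*+\xi[X])=Y_2-7Y_1+|\lambda|^2Y_0+tR(t,Y).$$

For $0\le t\le\pi/2$ and $Y$ in a fixed neighborhood of $0$, the function $R$ is smooth and is bounded by $K$ in $C^3$. Also $R(t,0)=t^{-5}(S-S_0)(r_*(t))$ is $O(\sigma^2)$ in $C^3$. At $Y=0$, the derivative of the right side with respect to $Y_2$ is $t^{-2}p\cdot\nabla S(r_*)\ge1/5$.

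By the implicit function theorem, in a neighborhood of $Y=0$ independent of $\sigma$, the equation $S=0$ is equivalent to

$$\mathcal LX=t^5\phi(t,Y_0,Y_1),\tag{6.3}$$

where $\phi$ is bounded by $K$ in $C^3$ and $\phi(\cdot,0,0)=O(\sigma^2)$ in $C^2$. In terms of the amplitude, (6.3) reads

$$\gamma'=\frac{\Pi}{iq}\,t^{-iq}\phi.$$

The right side is Lipschitz continuous in $\gamma$, uniformly down to $t=0$, and is bounded by $K(\sigma^2+|\gamma|)$. There is consequently a unique solution on $[0,\pi/2]$ with $\gamma(0)=\sigma^2c$. It depends continuously on $c$, and $|\gamma-\sigma^2c|\le K\sigma^2t$.

This gives the first line of (6.1) for $k\le2$. Since $tY_0'=Y_1-4Y_0$ and $tY_1'=Y_2-3Y_1$, we have $(t\,d/dt)^j\phi=O(\sigma^2)$ along the solution for $j\le2$. Differentiating (6.3) twice gives the cases $k=3,4$.

On $[\pi/2,\pi]$ we use $\pi-t$ as the variable and obtain an equation of the same kind. We solve it from $\pi/2$, where the data are $O(\sigma^2)$, to the endpoint. Its amplitude remains $O(\sigma^2)$, which gives the second line of (6.1). The two pieces join smoothly, because near $\pi/2$ they solve the same regular second-order equation.

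For the converse, lemma 6 with $f=0$ shows that $N\le Ct^4$ and that $\gamma$ is Lipschitz continuous near $0$. Write $\gamma(0+)=\sigma^2c$, so that $|X-\sigma^2H_c|\le Ct^5$. By (6.2), $X''''\ge-\sigma^2-Kt$. The functions $\sigma^{-2}l^{-4}X(lt)$, with $l=e^{-2\pi n/q}$, tend to $H_c$ as $n\to\infty$. Hence $H_c''''\ge-1$, that is, $|c|\le1$.

By (5.7), $Y$ then lies in the neighborhood used above for small $t$, so $X=\hat X_c$ near $0$. The equality propagates through $(0,\pi)$. Indeed, $p\cdot\nabla S>0$ along $r_*+\xi[\hat X_c]$ by (4.5) and (6.1), so that $S=0$ is locally a regular second-order equation. Q.E.D.

Set $\hat r_c=r_*+\xi[\hat X_c]$. By (4.2) and (6.1), for small $\sigma$,

$$a_c:=a_*+\hat X_c''''+4\hat X_c''\ge\sigma^2(1-|c|)+\sigma t/4,\tag{6.4}$$

and $a_c$ is bounded. The program consisting of the impulse $\sigma p(0)$ followed by $u'=a_cp$ is admissible, has trajectory $\hat r_c$, and has variation $J_*$. Lemma 4 shows that it is optimal, so $J_\infty=J_*$.

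Any optimal program has $\mathcal E=0$. By (5.3)–(5.5), its trajectory is $r_*+\xi[X]$ with $X$ satisfying (6.2), and is therefore one of the $\hat r_c$. Since $\xi[X]$ determines $X$, these trajectories are distinct. This proves part 2 of theorem 1.

**7. The bounded thrust problem:** The field is now fixed, as are $M_0$ and $A$. Constants may depend on them, but not on $\mu$. Define

$$\theta(b)=AM_0\big(1-e^{-\sqrt2\,b/A}\big),\qquad m=\int_0^\sigma\theta(b)\,db,\qquad\tau=\Big(\frac m{\sigma^2\mu}\Big)^{1/2}.$$

If $u$ is absolutely continuous and $b(t)=\operatorname{STV}_{[0,t]}u/\sqrt2$, then the thrust $M|u'|$ equals $\frac d{dt}\theta(b(t))$. Put $\mathcal E_\mu=\sqrt2(J_\mu-J_\infty)$.

**Lemma 8.** $\limsup_{\mu\to\infty}\tau^{-11}\mathcal E_\mu\le\delta\sigma^4P$.

Proof. By lemmas 1 and 2, it suffices to prove the bound with $I(\Phi)$ in place of $P$, where $\Phi$ is any regular profile. Choose $0<2s_0<s_1$ so that $\Phi=-\kappa t^2/2+kt^3/6$ on $[0,2s_0]$ and $\Phi=H_c$ on $[s_1,\infty)$. Here $\kappa>1$ and $|c|<1$. Set

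$$\Phi_\tau(t)=\sigma^2\tau^4\Phi(t/\tau),\qquad c'=c\tau^{-iq},$$

so that $\Phi_\tau=\sigma^2H_{c'}$ for $t\ge s_1\tau$.

We begin with a burn of constant thrust $\mu'$. Let $\theta(b(t))=\mu't$ until $b$ reaches $\sigma+\sigma^2\tau k$. Let $\beta=b'$ during the burn and $\beta=0$ afterward. We choose $\mu'$ so that

$$\int t\beta\,dt=\frac1{\mu'}\int_0^{\sigma+\sigma^2\tau k}\theta(b)\,db=\kappa\sigma^2\tau^2.$$

Then $\mu'/\mu\to1/\kappa<1$, and the burn lasts a time $O(\tau^2)$.

Let $Q''''=\beta$, with the initial values in (5.1). During the burn $Q''=O(\tau^2)$. From its end until $2s_0\tau$,

$$Q''=\sigma^2\tau kt-\kappa\sigma^2\tau^2=\Phi_\tau''.$$

On the latter interval $Q-\Phi_\tau$ is thus affine, with slope $O(\tau^4)$ and values $O(\tau^5)$.

Let $X$ equal $Q$ on $[0,s_0\tau]$, $\Phi_\tau$ on $[2s_0\tau,s_1\tau]$, and $\hat X_{c'}$ on $[2s_1\tau,\pi]$. On the two remaining intervals, interpolate by fixed smooth cutoffs in $t/\tau$. By the preceding paragraph and (6.1),

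$$(X-\Phi_\tau)^{(j)}=O(\tau^{5-j})\quad\text{on }[s_0\tau,2s_1\tau],\qquad0\le j\le4.$$

Put $a=a_*+X''''+4X''$. From $\operatorname{ess\,inf}\Phi''''>-1$ and (6.4), we obtain $1/C\le a-\beta\le C$ for large $\mu$. The boundary values of $X$ give $\int a\,dt=J_*/\sqrt2$, so (5.2) applies.

The curve $r=r_*+\xi[X]$ is the trajectory of the admissible program

$$u'=ap+\delta S(r)^2\nabla S(r).$$

For $t\ge2s_1\tau$ we have $S(r)=0$. For $t\le2s_1\tau$ we have $N\le C\tau^2t^2$, so that, by (5.7) and (4.5),

$$S(r)=\mathcal L\Phi_\tau+O(\tau^5)=O(\tau^4),\qquad p\cdot\nabla S(r)=t^2+O(\tau^3).$$

In particular, $u'=ap+O(\tau^8)$. The thrust is therefore at most $\mu'(1+o(1))+O(1)<\mu$, and $\operatorname{STV}u<9\sigma$, for large $\mu$. Since $a\ge1/C$, we also have $\sqrt2|u'|-p\cdot u'=O(\tau^{16})$. Identity (5.4) now gives

$$\mathcal E(u)=\delta\sigma^4\tau^{11}(I(\Phi)+o(1)).$$

Q.E.D.

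For each large $\mu$, let $u_\mu$ be any solution of the $\mu$-bounded problem. By lemma 8, $\operatorname{STV}u_\mu<9\sigma$. Its trajectory $r_\mu$ thus lies in $\Omega$, which completes the proof of part 1 of theorem 1. Let $X_\mu$ be associated with $u_\mu$, and set

$$\Phi_\mu(s)=\sigma^{-2}\tau^{-4}X_\mu(\tau s).$$

**Lemma 9.** *The auxiliary problem has a minimizer $\Phi_\infty$, and $\Phi_\mu\to\Phi_\infty$ in $C^1$ on bounded intervals. Moreover, $\tau^{-11}\mathcal E_\mu\to\delta\sigma^4P>0$.*

Proof. Lemmas 4 and 8 give $\int d^2S(r_\mu)^2dt\le C\tau^{11}$ and $|S(r_\mu)|\le Cd$. Treating the sets $d\le\tau^2$ and $d>\tau^2$ separately, we find $\int S(r_\mu)^2dt\le C\tau^6$. Hence, by (5.5),

$$|r_\mu-r_*-\xi[X_\mu]|\le C\tau^{11/2}t.\tag{7.1}$$

The function $f=S(r_*+\xi[X_\mu])$ therefore differs from $S(r_\mu)$ by at most $C\tau^{11/2}t$. The Schwarz inequality yields

$$\int_t^{\bar t}|f(s)|s^{-5}ds\le C(\tau/t)^{11/2},\qquad\tau\le t\le\bar t.\tag{7.2}$$

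Thus lemma 6 applies uniformly in $\mu$. By (5.8) and (7.2), $\Phi_\mu''$ is bounded in $L^1[1,L]$ for every $L$.

Let $b(t)=\operatorname{STV}_{[0,t]}u_\mu/\sqrt2$, and consider the convex functions

$$W_\mu(s)=\frac1{\sigma^2\tau^2}\int_0^{\tau s}(b(t)-\sigma)\,dt.$$

Integrating (5.1) twice gives $\Phi_\mu''=W_\mu-s^2/2+O(\tau s^3)$. Hence $W_\mu$ is bounded, uniformly in $\mu$, at some point of $[L,L+1]$ and at some point of $[L+2,L+3]$. As $W_\mu(0)=0$, convexity bounds it above and below on $[0,L]$.

Any sequence $\mu\to\infty$ therefore has a subsequence on which $W_\mu$ converges, locally uniformly in $(0,\infty)$, to a convex function $W$ that is bounded near $0$. On this subsequence $\Phi_\mu\to\Phi$ in $C^1$ on bounded intervals, where $\Phi(0)=\Phi'(0)=0$ and $\Phi''=W-s^2/2$.

The thrust bound implies $\theta(b(t))\le\mu t$. Since $\sigma^2\tau^2\mu=m$,

$$W_\mu(s)-sW_\mu'(s)=-\frac1{\sigma^2\tau^2}\int_0^{\tau s}t\,db(t)\le-\frac1m\int_0^{b(\tau s)}\theta.$$

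For fixed $s>0$, convexity bounds $W_\mu'(s)=(b(\tau s)-\sigma)/(\sigma^2\tau)$, so $b(\tau s)\to\sigma$. It follows that $W-sW'\le-1$ wherever $W$ is differentiable. Letting $s\to0$ gives $W(0+)\le-1$. Thus $\Phi$ is a profile.

For $s$ in a compact subset of $(0,\infty)$ and $t=\tau s$, we have $N=O(\tau^4)$. By (5.7), (7.1), and (5.3),

$$\sigma^{-2}\tau^{-4}S(r_\mu)\to\mathcal L\Phi(s),\qquad\tau^{-2}p\cdot\nabla S(r_\mu)\to s^2$$

uniformly on such a set. Both integrands in (5.4) are nonnegative, so $\liminf\tau^{-11}\mathcal E_\mu\ge\delta\sigma^4I(\Phi)$ along the subsequence. Lemma 8 now gives $I(\Phi)=P$.

By lemma 3, $\Phi$ does not depend on the subsequence, and both limits hold for the whole family. Finally $P>0$, because no $H_c$ is a profile. Q.E.D.

We can now complete the proof of theorem 1. The assertion about $J_\mu$ is contained in lemma 9. Let $c_\infty=\lim_{s\to\infty}\gamma(s;\Phi_\infty)$. By lemmas 2 and 3, $0<|c_\infty|\le1$.

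From (3.1),

$$\gamma(L\tau;X_\mu)=\sigma^2\tau^{-iq}\gamma(L;\Phi_\mu).$$

For $L\ge1$ and $L\tau\le t\le\bar t$, (5.8) and (7.2) give

$$|\gamma(t;X_\mu)-\gamma(L\tau;X_\mu)|\le C(t+L^{-11/2}).$$

Letting first $\mu$ and then $L$ tend to infinity, we obtain

$$\limsup_{\mu\to\infty}|\gamma(t;X_\mu)-\sigma^2c_\infty\tau^{-iq}|\le Ct,\qquad0<t\le\bar t.\tag{7.3}$$

By (5.2), every sequence $\mu\to\infty$ has a subsequence on which $\tau^{-iq}$ tends to some $\omega$ and $X_\mu$ tends to some $X$ in $C^2[0,\pi]$. By (7.1), $r_\mu\to r_*+\xi[X]$ uniformly. The function $X$ satisfies (6.2), the last condition holding because $\int S(r_\mu)^2dt\to0$. By (7.3), $\gamma(0+;X)=\sigma^2c_\infty\omega$.

Lemma 7 therefore identifies the limit of $r_\mu$ as $\hat r_{c_\infty\omega}$. By continuity in $c$, the trajectories $\hat r_{c_\infty\tau^{-iq}}$ have the same limit. Since the original sequence was arbitrary, (2.2) holds with

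$$c_0=c_\infty(\sigma^2/m)^{iq/2}.$$

This completes the proof of theorem 1.

**8. A case in which the limit exists:** Return to a general field as in section 2. Given a solution $\hat u\not\equiv0$ of the extended problem, with trajectory $\hat r$, call $\psi$ an *adjoint function* if

$$\psi''=\Big(\frac{\partial G}{\partial r}(\hat r,t)\Big)^T\psi,\qquad\max|\psi|=1,\qquad\int\psi\cdot d\hat u=\operatorname{STV}\hat u.$$

In our example $\psi=p/\sqrt2$ is an adjoint function, and its length is constant. In an analytic field, some degeneracy of $|\psi|$ is necessary for the behavior we have found.

**Theorem 2.** *Suppose that $u\equiv0$ is not admissible. Let $G$ be real analytic near $B\times[0,t_1]$, where $B$ is a closed ball whose interior contains all optimal trajectories of the extended problem. Assume that, for every adjoint function of every solution, the first two derivatives of $|\psi|^2$ do not both vanish at any point where $|\psi|=1$. Then optimal trajectories $r_\mu$ of the $\mu$-bounded problems can be chosen so as to converge uniformly as $\mu\to\infty$.*

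Proof. We use [1, theorem 6 and eqs. (9.12), (9.14)]. According to these, every sequence $\mu\to\infty$ has a subsequence with solutions $r_\mu$, solutions $\psi_\mu$ of the adjoint equation along $r_\mu$ with $\max|\psi_\mu|=1$, and scalar functions $\tilde\psi_\mu$, having the following properties.

- The functions $r_\mu$, $\psi_\mu$, and $\tilde\psi_\mu$ converge uniformly to an optimal trajectory of the extended problem, one of its adjoint functions $\psi$, and $1$, respectively.
- The terminal masses converge to $M_\infty=M_0e^{-J_\infty/A}$.
- With $h=|\psi_\mu|-\tilde\psi_\mu$, the thrust is $\mu\psi_\mu/|\psi_\mu|$ where $h>0$ and zero where $h<0$, and $\tilde\psi_\mu'=\mu(AM)^{-1}\max(h,0)$.

By the adjoint equation, $\psi_\mu\to\psi$ in $C^2$. The hypothesis implies that $|\psi|=1$ at only finitely many points. We may surround them by intervals on each of which, for large $\mu$, $|\psi_\mu|$ exceeds $1/2$ and has at most one critical point. Outside these intervals $h<0$ for large $\mu$.

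Inside them $h'+kh=|\psi_\mu|'$ for some bounded function $k$. Using an integrating factor, we see that $|\psi_\mu|$ has a critical point between any two zeros of $h$. The number of burns is thus bounded along the subsequence.

Arguing by contradiction, we obtain an integer $n$ such that, for every large $\mu$, some solution has the following form. It consists of $n$ full-thrust burns, possibly of zero length, directed along a solution $\psi$ of the adjoint equation. Moreover, $|\psi|\le1$ throughout, $|\psi|\ge1/2$ on the burns, $r\in B$, and $M\ge M_\infty/2$.

Describe all admissible programs of this form by $\epsilon=1/\mu$, the values $\psi(0)$ and $\psi'(0)$, the starting times $\tau_j$ of the burns, and their durations $\epsilon l_j$. On the $j$th burn put $t=\tau_j+\epsilon l_js$, $0\le s\le1$. The equations of motion become

$$\frac{dr}{ds}=\epsilon l_jv,\qquad\frac{dv}{ds}=\epsilon l_jG+\frac{l_j\psi}{M|\psi|},\qquad\frac{dM}{ds}=-\frac{l_j}A.$$

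These equations and the adjoint equation are analytic in all the parameters, even at $\epsilon=0$. The parameters satisfying the above conditions, with $0\le\epsilon\le1$, therefore form a compact subanalytic set. The trajectory depends continuously on them in the uniform norm.

Bounded subanalytic sets are preserved by finite unions, differences, and projections. Further, if such a set has a nonempty fiber over every small $\epsilon>0$, one can select a point in each fiber so that the selection has a limit as $\epsilon\to0$ (definable choice and the monotonicity theorem; see [13]). Apply this to the set of parameters that minimize the fuel $\sum l_j/A$ in their fiber. For small $\epsilon>0$ these parameters describe solutions of the $\mu$-bounded problem, and the selected trajectories converge. Q.E.D.
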